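\documentclass{article}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\OPTh}{\widehat{\mathit{OPT}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Trim}{\operatorname{Trim}}

\begin{document}
\title{An Approximation Scheme for Packing While Traveling That Is Nearly Linear in the Number of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the packing while traveling problem (PWT), a vehicle of capacity $W$ follows a fixed route with $n$ legs and selects among $m$ items, while its travel cost grows with its load. Neumann, Polyakovskiy, Skutella, Stougie and Wu approximate the largest gain over the empty trip within a factor $1-\epsilon$ in time $O(m^3/\epsilon)$. We give two faster schemes for this objective. Both respect the capacity exactly and allow any non-decreasing convex travel time per unit distance. The first is deterministic and takes $O(m\sqrt{m\min\{m,\log (W+1)\}}/\epsilon)$ arithmetic operations. The second is randomised and takes time $\Ot(m+\min\{n,1/\epsilon\}/\epsilon^2)$, which is at most $\Ot(m+1/\epsilon^3)$. It has a deterministic variant with time $\Ot(m+1/\epsilon^4)$. Here $\Ot$ hides factors polylogarithmic in $m$, $1/\epsilon$, $W$ and the integer length of the route.
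\end{abstract}

\section{Introduction}

In many transportation problems, the goods on board determine the cost of moving the vehicle. The traveling thief problem (TTP)~\cite{BMB13} models this by joining a routing problem to a knapsack problem through a speed that falls with the load. Fixing the route leaves the packing while traveling problem (PWT), which is $\mathcal{NP}$-hard even without a capacity constraint~\cite{PN17}.

Neumann, Polyakovskiy, Skutella, Stougie and Wu~\cite{NPSSW} showed that profit minus travel cost has no polynomial time approximation with a finite ratio unless $\mathcal{P}=\mathcal{NP}$. For the gain over the empty trip, they gave a fully polynomial time approximation scheme (FPTAS) that takes time $O(m^3/\epsilon)$ on $m$ items. They also observed that only monotonicity and convexity of the travel time are needed. Later work has studied greedy heuristics for PWT~\cite{PNN26} and approximation algorithms for the TTP and its routing part~\cite{ELRS26,ELNNR26}. We know of no faster FPTAS for PWT. For the related half-product problem, which has quadratic costs and no capacity, time $O(m^2/\epsilon)$ is known~\cite{EG08}.

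Much more is known for the knapsack problem, which is PWT with constant speed. A line of work that began with Ibarra and Kim~\cite{IK75} led to time $\Ot(m+1/\epsilon^2)$~\cite{CLMZ24,Mao24}. The exponent has since dropped below two~\cite{CLMZ26}, following the discovery of subquadratic $(\min,+)$-convolution~\cite{AV26}. These algorithms rearrange the items and add up profits of separately solved parts. In PWT, the contribution of an item depends on everything collected before it. Moreover, the optimum can be tiny compared with the profits, so even rounding the profits by a small relative amount is unsafe.

We first give a new rule for discarding entries of the dynamic program. The usual analysis records the value lost when a partial solution is replaced by a lighter one, and ignores the weight saved. We credit the logarithm of the saved weight, and allow later steps to spend this credit. The number of entries to be stored then grows only with the square root of the number of steps. For capacity $W$, this gives a deterministic FPTAS with
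$$O\bigl(m\sqrt{m\min\{m,\log (W+1)\}}/\epsilon\bigr)$$
arithmetic operations (Theorem~\ref{thm:first}). The bound improves on~\cite{NPSSW} by a factor of at least $m$ for all parameters, and by nearly $m^{3/2}$ when $W$ is polynomial in $m$.

Our main result is a randomised FPTAS with running time
$$\Ot\bigl(m+\min\{n,1/\epsilon\}/\epsilon^2\bigr)$$
on a route with $n$ legs (Theorem~\ref{thm:main}). Here $\Ot$ hides factors polylogarithmic in $m$, $1/\epsilon$, $W$ and the length of the route. Up to these factors, the dependence on $m$ is that of reading the input. A further factor $1/\epsilon$ in the second term makes the scheme deterministic. Both theorems concern the gain over the empty trip, and hold for every non-decreasing convex travel time.

Several ingredients come from earlier work. The underlying dynamic program and the initial estimate of the optimum are from~\cite{NPSSW}. The quadratic convergence of tangent approximations to a convex function is classical~\cite{Rote92}. For knapsack, Chan~\cite{Chan18} obtained a randomised $\Ot(m^{3/2}/\epsilon)$ bound, and Mao~\cite{Mao24} used convex hulls to control rounding errors. We have not seen the logarithmic credit used for this purpose. Our knapsack subroutine (Lemma~\ref{lem:knap}) uses the two-level colour coding of Bringmann~\cite{Bri17}. Its running time matches~\cite{CLMZ24,Mao24} and is not claimed as new.

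Section~\ref{sec:problem} defines the problem. Section~\ref{sec:dp} presents the rule for discarding entries, and Section~\ref{sec:approx} derives the two schemes. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Statement}\label{sec:problem}

A vehicle visits cities $1,\dots,n+1$ in this order. The leg from city $i$ to city $i+1$ has positive integer length $d_i$. The first $n$ cities hold items $1,\dots,m$, numbered along the route, and as in~\cite{NPSSW} we assume $m=\Omega(n)$. Item $j$ has positive integer profit $p_j$ and weight $w_j\le W$, where the integer $W$ is the capacity. We write $p(S)$ and $w(S)$ for sums over an item set $S$, and call $S$ \emph{feasible} if $w(S)\le W$.

With load $w$, the vehicle needs time $t(w)$ per unit distance. In the original problem,
$$t(w)=\frac{1}{v_{\max}-\nu w},\qquad \nu=\frac{v_{\max}-v_{\min}}{W},\qquad 0<v_{\min}\le v_{\max}.$$
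We allow any non-decreasing convex $t$ on $\{0,\dots,W\}$. We extend it to $[0,\infty)$ by interpolating linearly and continuing the last piece. Let $W_i(S)$ be the weight of the items of $S$ in cities $1,\dots,i$. For a renting rate $R>0$, the benefit of $S$ and its gain over the empty trip are
$$B(S)=p(S)-R\sum_{i=1}^n d_i\,t(W_i(S)),\qquad B'(S)=B(S)-B(\emptyset).$$
Let $\OPT$ be the maximum of $B'$ over feasible sets. Given $0<\epsilon\le1$, we seek a feasible $S$ with $B'(S)\ge(1-\epsilon)\OPT$.

Running times count arithmetic operations, comparisons, roundings and evaluations of $t$, as in~\cite{NPSSW}. We also count an exponential, a logarithm or a square root as one operation. The notation $\Ot$ hides fixed powers of $\log(2mW\sum_i d_i/\epsilon)$. Throughout, $\Lambda=\ln(W+1)$.

It is convenient to charge the travel cost to the items. For an item $j$ in city $i$, let $D_j=R(d_i+\dots+d_n)$, and put
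$$\Delta(s,u)=t(s+u)-t(s),\qquad g_j(s)=p_j-D_j\Delta(s,w_j).$$
By convexity, $\Delta(s,u)$ is non-decreasing in $s$ for $u\ge0$, so $g_j$ is non-increasing. Writing $t(W_i(S))-t(0)$ as a telescoping sum gives
\begin{equation}\label{eq:sum}
B'(S)=\sum_{j\in S}g_j\bigl(w(S\cap\{1,\dots,j-1\})\bigr).
\end{equation}
We call the summands the \emph{terms} of $S$. Let $L=\max_j g_j(0)$. If $L\le0$, the empty set is optimal, so we assume $L>0$. The following facts hold for every objective of the form~\eqref{eq:sum}, also with real profits.

\begin{lemma}\label{lem:basic}
(a) Deleting from $S$ all items with negative terms gives a set whose gain is at least the sum of the non-negative terms of $S$. In particular, an optimal set has no negative term.

(b) $L\le\OPT\le mL$.

(c) Consecutive items with equal $D_j$ can be reordered without changing the objective.
\end{lemma}

\begin{proof}
Deleting items lowers the loads, so no remaining term decreases. This gives (a). Single items are feasible and every term is at most $L$, which gives (b). The costs charged to consecutive items with equal $D_j$ telescope, which gives (c).
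\end{proof}

\section{Dynamic Programming}\label{sec:dp}

A \emph{record} is a pair $(w,v)$ of an integer weight $0\le w\le W$ and a real value. It stands for an item set of weight exactly $w$ and objective value at least $v$. We recover this set through pointers to the records from which it was built. To \emph{cap} a record at $Y$ is to replace $v$ by $\min\{v,Y\}$. The exact dynamic program starts with $(0,0)$ and, for each item $j$ in turn, extends every record $(s,v)$ to $(s+w_j,v+g_j(s))$. We need to keep its lists short.

Suppose that an optimal solution has load $s^*$ at some point of the route. In the analysis, we rate a record $(s,v)$ with $s\le s^*$ by
$$v+\tau\ln(s^*+1-s)$$
for a parameter $\tau>0$. The second summand is the credit for saved weight. It lies in $[0,\tau\Lambda]$, and we give it up only once, at the end of the route. As the algorithm does not know $s^*$, it has to preserve all ratings of this kind.

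Call a function $h\colon\{0,\dots,W+1\}\to[0,\infty)$ \emph{admissible} if it is convex and non-increasing and $h(W+1)=0$. The \emph{$h$-score} of $(w,v)$ is $v+\tau\ln h(w)$, where $\ln0=-\infty$. The basic examples are
$$h_C(w)=\max\{0,C-w\},\qquad C\in\{1,\dots,W+1\}.$$

\begin{lemma}\label{lem:trim}
Let $\tau,\delta>0$, and let $\cL$ be a non-empty list of records, sorted by weight, with values in $[0,Y]$. In time $O(|\cL|)$ one can compute a sublist $\Trim(\cL,\tau,\delta)$ of size
$$O\Bigl(1+\min\Bigl\{\frac{Y}{\delta},\ \frac{Y+\tau\Lambda}{\sqrt{\tau\delta}}\Bigr\}\Bigr)$$
such that, for every admissible $h$, the largest $h$-score drops by at most $\delta$.
\end{lemma}

\begin{proof}
Remove dominated records, so that weights and values both increase strictly. Keeping the lightest record for each value of $\lfloor v/\delta\rfloor$ loses at most $\delta$ and leaves at most $1+Y/\delta$ records. This proves the lemma for $\delta>\tau$. For $\delta\le\tau$, we also carry out the following construction and return the shorter list.

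Let $\eta=\sqrt{\delta/(2\tau)}$, and let $w_{\min}$ be the smallest weight in $\cL$. For real $C\in[w_{\min}+1,W+1]$, define
$$F(C)=\max_{(w,v)\in\cL}e^{v/\tau}(C-w).$$
This function is increasing, convex and piecewise linear. Its pieces can be found in linear time because the slopes are sorted. Let piece $k$ have left endpoint $C_k$ and slope $x_k$. From left to right, split the pieces into maximal runs in which both $F(C_k)$ and $x_k$ stay within a factor $1+\eta$ of their values at the first piece of the run. Keep the records of the first and the last piece of each run.

The product $x_kF(C_k)$ lies in $[1,e^{2Y/\tau}(W+1)]$. It grows by a factor of more than $1+\eta$ from the start of one run to the start of the next. Hence there are $O(1+(Y/\tau+\Lambda)/\eta)$ runs, as claimed.

Let $C$ lie in a discarded piece $k$, and let $a$ be the first piece of its run. Piece $k+1$ belongs to the same run, so $F(C)\le(1+\eta)F(C_a)$. All slopes between $C_a$ and $C$ lie in $[x_a,(1+\eta)x_a]$. At $C$, the line of piece $a$ is therefore below $F(C)$ by at most
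$$\eta x_a(C-C_a)\le\eta\bigl(F(C)-F(C_a)\bigr)\le\eta^2F(C).$$
Thus, for every $C$ in the domain, some kept record $(w',v')$ satisfies
\begin{equation}\label{eq:line}
e^{v'/\tau}(C-w')\ge(1-\eta^2)F(C).
\end{equation}

Now let $h$ be admissible, and let $(w,v)\in\cL$ have $h(w)>0$. Convexity and $h(W+1)=0$ imply $\mu:=h(w)-h(w+1)>0$. Put $C=w+h(w)/\mu\ge w+1$. By convexity, $h(u)\ge\mu(C-u)$ for all $u\in\{0,\dots,W+1\}$, with equality at $u=w$. Taking $u=W+1$ shows $C\le W+1$. The record given by~\eqref{eq:line} satisfies
$$e^{v'/\tau}h(w')\ge\mu e^{v'/\tau}(C-w')\ge(1-\eta^2)e^{v/\tau}h(w).$$
Since $\eta^2\le1/2$, we have $\tau\ln(1-\eta^2)\ge-2\tau\eta^2=-\delta$. Taking logarithms completes the proof.
\end{proof}

The exponentials need not be exact. An error of a factor $e^{\pm\delta/\tau}$ in $e^{v/\tau}$ amounts to changing $v$ by at most $\delta$, and only changes the loss by a constant factor.

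\section{Approximation Algorithms}\label{sec:approx}

We first apply Lemma~\ref{lem:trim} after every item. We then group the items into a small number of stages and apply it once per stage.

\subsection{A deterministic FPTAS}

Algorithm~\ref{alg:first} sets its precision according to the best value found so far.

\begin{algorithm}[ht]
\begin{itemize}
\item Set $\cL_0=\{(0,0)\}$ and $Y_0=L$.
\item For $j=1,\dots,m$:
\begin{itemize}
\item Let $\cK$ consist of $\cL_{j-1}$ and all $(s+w_j,v+g_j(s))$ with $(s,v)\in\cL_{j-1}$, $s+w_j\le W$ and $g_j(s)\ge0$.
\item Let $Y_j$ be the maximum of $Y_{j-1}$ and the values in $\cK$.
\item Set $\tau_j=\epsilon Y_j/(2\Lambda)$, $\delta_j=\epsilon Y_j/(2m)$ and $\cL_j=\Trim(\cK,\tau_j,\delta_j)$.
\end{itemize}
\item Return the set of a record of largest value in $\cL_m$.
\end{itemize}
\caption{Item-by-item FPTAS for $B'$}
\label{alg:first}
\end{algorithm}

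\begin{theorem}\label{thm:first}
For every non-decreasing convex $t$ and every $0<\epsilon\le1$, Algorithm~\ref{alg:first} returns a feasible set $S$ with $B'(S)\ge(1-\epsilon)\OPT$ in time
$$O\bigl(m\sqrt{m\min\{m,\log(W+1)\}}/\epsilon\bigr).$$
\end{theorem}

\begin{proof}
Every record stands for a feasible set, so $Y_j\le\OPT$. Fix an optimal set $S^*$, and let $s_j^*$ and $v_j^*$ be the weight and gain of $S^*\cap\{1,\dots,j\}$. With $\tau_0=0$, we claim that $\cL_j$ contains a record $(s,v)$ with $s\le s_j^*$ and
$$v+\tau_j\ln(s_j^*+1-s)\ge v_j^*-(\delta_1+\dots+\delta_j).$$
This holds for $j=0$. Take such a record for $j-1$. If $j\notin S^*$, leave it unchanged. If $j\in S^*$, then $s+w_j\le s_j^*\le W$ and $g_j(s)\ge g_j(s_{j-1}^*)\ge0$. So its extension belongs to $\cK$, gains at least $v_j^*-v_{j-1}^*$, and leaves the argument of the logarithm unchanged. The logarithm is non-negative, so raising $\tau_{j-1}$ to $\tau_j$ does no harm. Lemma~\ref{lem:trim} with $h=h_{s_j^*+1}$ proves the claim for $j$.

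For $j=m$ we obtain $v\ge\OPT-m\delta_m-\tau_m\Lambda\ge(1-\epsilon)\OPT$. By Lemma~\ref{lem:trim}, every list has size $O(\min\{m,\sqrt{m\Lambda}\}/\epsilon)$. As $\cK$ is the merge of two sorted lists, each iteration takes time linear in this bound.
\end{proof}

\subsection{Reducing the route to few stages}\label{sec:stages}

Let $\gamma=\epsilon/64$. Scan the items from last to first, and open a new group whenever $D_j$ exceeds $1+\gamma$ times the smallest coefficient of the current group. There are at most $\min\{n,1+\log_{1+\gamma}\sum_i d_i\}$ groups. Choose $\alpha_j\in[1-\gamma,1]$ so that $\alpha_jD_j$ is the smallest coefficient in the group of $j$. Replace $D_j$ by $\alpha_jD_j$ and $p_j$ by $\hat p_j=\alpha_jp_j$. Let $\widehat B$ be the resulting objective~\eqref{eq:sum}, and let $\OPTh$ be its optimum.

\begin{lemma}\label{lem:round}
We have $\OPTh\ge(1-\gamma)\OPT$. From any feasible $S$ one can compute in time $O(m)$ a subset $S^+$ with $B'(S^+)\ge\widehat B(S)$.
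\end{lemma}

\begin{proof}
The change multiplies the term of item $j$ by $\alpha_j$. Both statements now follow from Lemma~\ref{lem:basic}(a).
\end{proof}

By Lemma~\ref{lem:basic}(c), we may sort each group by weight. We cut it into \emph{stages}, each containing the items of the group with weight in $[\omega,2\omega)$ for a power of two $\omega$. The number of non-empty stages is
$$N=\Ot(\min\{n,1/\epsilon\}).$$
Let $\widehat D_i$ be the common coefficient in stage $i$. A subset $X$ of this stage, collected at load $s$, contributes
$$G_i(X,s)=\hat p(X)-\widehat D_i\,\Delta(s,w(X)),$$
which is non-increasing in $s$.

Fix an optimal set for $\widehat B$. Let $X_i$ be its part in stage $i$, and let $s_i^*$ and $v_i^*$ be the weight and the $\widehat B$-value of $X_1\cup\dots\cup X_i$. We will solve each stage only for a few reference loads. Let $\ell_i$ be the largest power of two that is at most $s_{i-1}^*$, with $\ell_i=0$ if $s_{i-1}^*=0$. Put $a_i=G_i(X_i,\ell_i)$. A single $a_i$ can far exceed the true contribution of $X_i$, but the sum of all $a_i$ stays bounded.

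\begin{lemma}\label{lem:ref}
(a) $G_i(X_i,\ell_i)\ge G_i(X_i\setminus\{j\},\ell_i)$ for all $j\in X_i$.

(b) $0\le v_i^*-v_{i-1}^*\le a_i\le\OPTh$ for all $i$, and $\sum_i a_i\le8\OPTh$.
\end{lemma}

\begin{proof}
(a) Move $j$ to the end of its stage. By Lemma~\ref{lem:basic}, its term $\hat p_j-\widehat D_i\Delta(s_{i-1}^*+w(X_i)-w_j,w_j)$ is non-negative. It stays so when $s_{i-1}^*$ is lowered to $\ell_i$.

(b) The first chain follows from Lemma~\ref{lem:basic}(a) and
$$G_i(X_i,s_{i-1}^*)\le G_i(X_i,\ell_i)\le G_i(X_i,0)\le\OPTh.$$
For the sum, mark each $X_i$ independently with probability $1/4$. Select $X_i$ if it is marked and the marked sets before it weigh at most $\ell_i$ in total. Their expected weight is $s_{i-1}^*/4\le\ell_i/2$. By Markov's inequality, $X_i$ is selected with probability at least $1/8$; this also holds if $\ell_i=0$. The union of the selected sets is feasible, and each selected $X_i$ contributes at least $a_i$ to it. Taking expectations gives the claim.
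\end{proof}

Trimming may replace $X_i$ by a heavier set, using weight that was saved earlier. The next lemma bounds the resulting discrepancy between the true load and the reference load by a linear function.

\begin{lemma}\label{lem:exchange}
Let $0\le\ell\le s^*$ and $u^*\ge0$. There is $\lambda\ge0$ such that
$$\Delta(s,u)-\Delta(\ell,u)\le\Delta(s^*,u^*)-\Delta(\ell,u^*)+\lambda(u-u^*)$$
for all $s,u\ge0$ with $s\le s^*$ and $s+u\le s^*+u^*$.
\end{lemma}

\begin{proof}
First suppose $\ell+u^*\le s^*$. Let $\kappa\le\kappa^*$ be the right derivatives of $t$ at $\ell+u^*$ and at $s^*$. Put $A=\Delta(s^*,u^*)-\kappa^*u^*\ge0$. The function $u\mapsto\Delta(s,u)-\kappa^*u$ is convex. It equals $0$ at $u=0$, and at $u=s^*+u^*-s$ it equals
$$A+t(s^*)-t(s)-\kappa^*(s^*-s)\le A.$$
So it is at most $A$ in between, that is, $\Delta(s,u)\le\Delta(s^*,u^*)+\kappa^*(u-u^*)$. Convexity also gives $\Delta(\ell,u)\ge\Delta(\ell,u^*)+\kappa(u-u^*)$. Take $\lambda=\kappa^*-\kappa$.

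Now suppose $\ell+u^*>s^*$, and take $\lambda=0$. If $u\le u^*$, the claim follows from $\Delta(s,u)\le\Delta(s^*,u)$ and $\Delta(\ell+u,u^*-u)\le\Delta(s^*+u,u^*-u)$. If $u=u^*+z$ with $z>0$, then $s\le s^*-z$. Hence
$$\Delta(s,u)\le\Delta(s^*-z,z)+\Delta(s^*,u^*),\qquad \Delta(\ell,u)=\Delta(\ell,u^*)+\Delta(\ell+u^*,z),$$
and the claim follows from $\Delta(s^*-z,z)\le\Delta(\ell+u^*,z)$.
\end{proof}

\subsection{Candidate sets for one stage}

We start with a knapsack subroutine that serves all capacities at once. In this subsection, $\gamma,\beta\in(0,1/2]$ are arbitrary, and $\Ot$ also hides powers of $\log(1/(\gamma\beta))$.

\begin{lemma}\label{lem:knap}
Given $m'$ items with weights in $\{1,\dots,W\}$ and real profits $q_j\ge0$, and given $y>0$, one can compute $\Ot(1/\gamma)$ item sets in time $\Ot(m'+1/\gamma^2)$ with the following property. For each fixed $X$ with $w(X)\le W$ and $q(X)\le y$, with probability at least $1-\beta$ one of the sets, $Z$, satisfies
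$$w(Z)\le w(X),\qquad q(Z)\ge q(X)-\gamma y.$$
The same can be done deterministically in time $\Ot(m'+1/\gamma^3)$. Each set is output as a prefix of one fixed ordering of the items together with an explicit list of further items.
\end{lemma}

\begin{proof}
It suffices to reach error $O(\gamma y\log(1/\gamma))$ and then rescale $\gamma$. Discard the items with $q_j>y$. Call an item small if $q_j\le\gamma y$ and large otherwise, and split $X$ into $X^{\rm s}$ and $X^{\rm l}$ accordingly. The \emph{sum} of two lists consists of all sums of one record from each that have weight at most $W$.

\emph{Small items.} Order them by non-increasing $q_j/w_j$, and put the large items after them. The longest prefix of small items with weight at most $w(X^{\rm s})$ has profit at least $q(X^{\rm s})-\gamma y$. For each integer $0\le i\le1/\gamma$, keep the shortest prefix of small items with profit at least $i\gamma y$, if there is one. This loses at most another $\gamma y$.

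Below we build a list of $\Ot(1/\gamma)$ records that serves $X^{\rm l}$ in the same way. We then take the sum of the two lists, cap it at $y$, keep the lightest record for each $\lfloor v/(\gamma y)\rfloor$, and recover the sets.

\emph{Large items, deterministically.} We merge along a tree as in~\cite{Chan18}. Form $\Ot(1/\gamma)$ classes according to $\lfloor\log_{1+\gamma}q_j\rfloor$. Replacing the items of $X^{\rm l}$ in each class by equally many lightest items of that class loses a factor of at most $1+\gamma$. As $|X^{\rm l}|<1/\gamma$, each class needs $O(1/\gamma)$ records. Sum these lists along a balanced binary tree. After each sum, cap at $y$, and keep $(0,0)$ and the lightest record for each $\lfloor\log_{1+\gamma}v\rfloor$. Each of the $O(\log(1/\gamma))$ levels loses a factor of at most $1+\gamma$, and each of the $\Ot(1/\gamma)$ sums takes time $\Ot(1/\gamma^2)$.

\emph{Large items, with randomisation.} Let $\tau=\gamma y/\Lambda$. Say that a list \emph{covers} $(w,v)$ with error $E$ if, for every integer $C$ with $w<C\le W+1$, it has a record whose $h_C$-score is at least $v+\tau\ln(C-w)-E$.

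If two lists cover $(w_1,v_1)$ and $(w_2,v_2)$ with errors $E_1$ and $E_2$, their sum covers $(w_1+w_2,v_1+v_2)$ with error $E_1+E_2$. To see this for a given $C$, apply the first cover at $C-w_2$ to get a record $(w_1',v_1')$. Then apply the second cover at $C-w_1'$, and add the two inequalities.

Let $H=\lceil\log_2(1/\gamma)\rceil$, and take a complete binary tree with depths $0,\dots,H-1$. Assign each large item with $y2^{-k-1}<q_j\le y2^{-k}$ independently to a uniformly random node of depth $k$. The set $X$ has fewer than $2^{k+1}$ such items, so a given node receives at least $b$ of them with probability at most $2^b/b!$. Choose an integer $b=O(\log(1/(\gamma\beta)))$ with $2^H(2^b/b!+2^{-b})\le\beta$. If every node receives fewer than $b$ items of $X$, the items of $X$ in a subtree rooted at depth $k$ have total profit at most
$$y_k=Hb\,y2^{-k}.$$

To \emph{reduce} a list at depth $k$, cap it at $y_k+\tau\Lambda$, sort it, and trim it with parameters $\tau$ and $\delta_k=\gamma y2^{-k}/(Hb^2)$. Capping does not harm the cover of a pair with value at most $y_k$. Indeed, that pair has $h_C$-score at most $y_k+\tau\Lambda$, while a finite $h_C$-score of a record is at least its value. So a reduction adds at most $\delta_k$ to the error.

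Process the tree from the bottom up. At a node, start from the reduced sum of the lists of its children, or from $\{(0,0)\}$ at a leaf. From this starting list, run $b$ independent trials. A trial colours the items assigned to the node uniformly at random with $b^2$ colours. For each colour in turn, it reduces the list formed by $(0,0)$ and the single items of that colour, sums the result with the current list, and reduces again. The list of the node is the reduced union of the results of the trials.

If the node has fewer than $b$ items of $X$, a trial gives them distinct colours with probability at least $1/2$. By the choice of $b$, with probability at least $1-\beta$ every node has fewer than $b$ items of $X$ and a successful trial. Then, by induction, each node covers the weight and profit of the part of $X$ in its subtree, and a node at depth $k$ adds at most $(2b^2+2)\delta_k$ to the error. The error at the root is at most
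$$\sum_{k<H}2^k(2b^2+2)\delta_k\le4\gamma y.$$
Taking $C=w(X^{\rm l})+1$ gives a record of weight at most $w(X^{\rm l})$ and value at least $q(X^{\rm l})-4\gamma y-\tau\Lambda=q(X^{\rm l})-5\gamma y$.

Since $\tau\Lambda\le y_k$, a reduced list at depth $k$ has $O(1+y_k/\sqrt{\tau\delta_k})=\Ot(2^{-k/2}/\gamma)$ records. The sums at the $2^k$ nodes of depth $k$ thus take time $\Ot(1/\gamma^2)$ in total, and each item is read in $b$ trials. Recovering one set takes time $\Ot(1/\gamma)$.
\end{proof}

We now add a convex cost. Let $f$ be a convex function on $[0,\infty)$ with $f(0)=0$, and put $a(X)=\hat p(X)-f(w(X))$. Call $X$ \emph{stable} if $a(X)\ge a(X\setminus\{j\})$ for all $j\in X$. The error in the next lemma is relative to a bound on $a(X)$, however large $\hat p(X)$ is.

\begin{lemma}\label{lem:stage}
Given a stage with $m'$ items, an evaluation oracle for $f$, and $y>0$, one can compute $\Ot(1/\gamma)$ subsets of the stage, including $\emptyset$, together with their weights and profits, in time $\Ot(m'+1/\gamma^2)$ with the following property. For each fixed stable $X$ with $w(X)\le W$ and $a(X)\le y$, with probability at least $1-\beta$ one of the sets, $Z$, satisfies
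$$w(Z)\le w(X),\qquad a(Z)\ge a(X)-\gamma y.$$
The same can be done deterministically in time $\Ot(m'+1/\gamma^3)$.
\end{lemma}

\begin{proof}
Let the weights lie in $[\omega,2\omega)$. Output $\emptyset$. Among the items with $0\le a(\{j\})\le y$, output the lightest for each value of $\lfloor a(\{j\})/(\gamma y)\rfloor$. This settles the case $|X|\le1$.

For each power of two $z\in[\omega,W]$, put $\kappa=f(z)/z$ and $q_j=\hat p_j-\kappa w_j$. Apply Lemma~\ref{lem:knap} to the items with $q_j\ge0$, with $4y$ and $\gamma/4$ in place of $y$ and $\gamma$. Unite each resulting set with the shortest prefix of the fixed ordering that brings its weight to at least $z$. Output this union if such a prefix exists. With prefix sums and binary search, this takes time nearly linear in the description of the set.

Let $|X|\ge2$ and $u=w(X)$, so that $u\ge2\omega$. Consider the power of two $z$ with $u/4<z\le u/2$. Then $z\ge\omega$, and $u-w_j\ge z$ for all $j\in X$. For $z=\omega$ this holds because $X$ has another item, and for $z\ge2\omega$ because $w_j<z$.

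The convex function $\varphi(x)=f(x)-\kappa x$ vanishes at $0$ and at $z$. It is therefore non-negative and non-decreasing on $[z,\infty)$. Also, $a(Z)=q(Z)-\varphi(w(Z))$ for every set $Z$. For $j\in X$, stability and convexity give
$$q_j\ge\varphi(u)-\varphi(u-w_j)\ge w_j\,\frac{\varphi(u)}{u-z}\ge0.$$
Summing over $X$ gives $\varphi(u)\le(1-z/u)q(X)\le\frac34q(X)$. Hence $q(X)\le4a(X)\le4y$.

So Lemma~\ref{lem:knap} applies to $X$. With probability at least $1-\beta$, it gives a set of weight at most $u$ and $q$-profit at least $q(X)-\gamma y$. The required prefix exists because $w(X)\ge z$, and adding it does not lower the $q$-profit. If items are added, the new weight is below $2z\le u$: for $z=\omega$ the result is a single item, and for $z\ge2\omega$ its weight is below $z+2\omega$. The output set $Z$ thus has $z\le w(Z)\le u$. Therefore $\varphi(w(Z))\le\varphi(u)$, and $a(Z)\ge a(X)-\gamma y$.
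\end{proof}

\subsection{An FPTAS with nearly linear dependence on $m$}

We return to $\gamma=\epsilon/64$. Algorithm~\ref{alg:main} takes an estimate $V$ of $\OPTh$ and tries every scale $y$ for the contribution of each stage. A small $y$ calls for many partial solutions and few candidate sets, and a large $y$ for the reverse. By Lemma~\ref{lem:trim}, the product of the two numbers is $\Ot(1/\epsilon^2)$ at every scale.

\begin{algorithm}[ht]
\begin{itemize}
\item Set $\tau=\gamma V/\Lambda$, $\beta=1/(4N)$ and $\cL_0=\{(0,0)\}$.
\item For $i=1,\dots,N$, start with $\cL_i=\{(0,0)\}$. For every $\ell\in\{0,1,2,4,\dots\}$ with $\ell\le W$, and every $y\in\{V,V/2,V/4,\dots\}$ with $y\ge V/N$:
\begin{itemize}
\item Apply Lemma~\ref{lem:stage} to stage $i$ with $f(u)=\widehat D_i\Delta(\ell,u)$. Let $\cK$ contain the record $(w(Z),\min\{y,G_i(Z,\ell)\})$ for each feasible output set $Z$ with $G_i(Z,\ell)\ge0$.
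\item Sort the lists, and compute $\cL'=\Trim(\cL_{i-1},\tau,\gamma y)$ and $\cK'=\Trim(\cK,\tau,\gamma y)$.
\item For each $(s,v)\in\cL'$ and each set $Z$ represented in $\cK'$, add
$$\bigl(s+w(Z),\ \min\{V,\,v+G_i(Z,s)\}\bigr)$$
to $\cL_i$ if its weight is at most $W$ and its value is non-negative.
\end{itemize}
\item Return the set of a record of largest value in $\cL_N$.
\end{itemize}
\caption{Stage-by-stage FPTAS for $\widehat B$ with estimate $V$}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:correct}
If $\OPTh\le V\le2\OPTh$, then with probability at least $3/4$ Algorithm~\ref{alg:main} returns a set $S$ with $\widehat B(S)\ge(1-62\gamma)\OPTh$. With the deterministic version of Lemma~\ref{lem:stage}, it always does.
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{sec:stages}. Let $y_i$ be the smallest scale of the algorithm that is at least $a_i$, and put $\delta_i=\gamma y_i$. By Lemma~\ref{lem:ref}(b), this scale exists, and
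\begin{equation}\label{eq:scales}
\sum_i y_i\le\sum_i(2a_i+2V/N)\le20\OPTh.
\end{equation}
By Lemma~\ref{lem:ref}(a), $X_i$ is stable for the call with parameters $(i,\ell_i,y_i)$. With probability at least $1-N\beta=3/4$, all $N$ of these calls succeed for their sets $X_i$. Assume that they do.

We show by induction that $\cL_i$ contains a record $(s,v)$ with $s\le s_i^*$ and
\begin{equation}\label{eq:inv}
v+\tau\ln(s_i^*+1-s)\ge v_i^*-E_i,\qquad E_i=3(\delta_1+\dots+\delta_i).
\end{equation}
This holds for $i=0$. For $i\ge1$, consider the iteration with $\ell=\ell_i$ and $y=y_i$. By the induction hypothesis and Lemma~\ref{lem:trim}, $\cL'$ contains a record $(s,v)$ with $s\le s_{i-1}^*$ and
\begin{equation}\label{eq:state}
v+\tau\ln(s_{i-1}^*+1-s)\ge v_{i-1}^*-E_{i-1}-\delta_i.
\end{equation}
Put $u^*=w(X_i)$, and take $\lambda$ from Lemma~\ref{lem:exchange} for $\ell_i$, $s_{i-1}^*$ and $u^*$. Define
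$$h(u)=e^{-\widehat D_i\lambda(u-u^*)/\tau}\cdot\max\{0,\,s_i^*+1-s-u\}.$$
Both factors are non-negative, non-increasing and convex, so their product is too. The second factor vanishes at $W+1$. Hence $h$ is admissible, and $h(u^*)=s_{i-1}^*+1-s\ge1$.

The list $\cK$ has a record of weight at most $u^*$ and value at least $a_i-\delta_i$. If the set from Lemma~\ref{lem:stage} has negative value, the empty set provides this record. By Lemma~\ref{lem:trim}, $\cK'$ has a record whose $h$-score is at least $a_i-2\delta_i+\tau\ln h(u^*)$. Let $Z$ be its set and $u=w(Z)$. The score is finite, so $s+u\le s_i^*$, and
\begin{equation}\label{eq:choice}
\begin{split}
G_i(Z,\ell_i)-\widehat D_i\lambda(u-u^*)&+\tau\ln(s_i^*+1-s-u)\\
&\ge a_i-2\delta_i+\tau\ln(s_{i-1}^*+1-s).
\end{split}
\end{equation}
Lemma~\ref{lem:exchange}, multiplied by $\widehat D_i$, states that
\begin{equation}\label{eq:true}
G_i(Z,s)-G_i(Z,\ell_i)\ge(v_i^*-v_{i-1}^*)-a_i-\widehat D_i\lambda(u-u^*).
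\end{equation}
Adding~\eqref{eq:state}, \eqref{eq:choice} and~\eqref{eq:true} shows that the pair $(s+u,v+G_i(Z,s))$ satisfies~\eqref{eq:inv}. If its value is capped, \eqref{eq:inv} still holds because $V\ge v_i^*$. If its value is negative, the record $(0,0)$ satisfies~\eqref{eq:inv} as well. This completes the induction.

By~\eqref{eq:scales} and~\eqref{eq:inv}, the largest value in $\cL_N$ is at least
$$\OPTh-60\gamma\OPTh-\tau\Lambda\ge(1-62\gamma)\OPTh.\qedhere$$
\end{proof}

Trying all estimates gives our main result.

\begin{theorem}\label{thm:main}
For every non-decreasing convex $t$ and every $0<\epsilon\le1$, a randomised algorithm computes in time
$$\Ot\bigl(m+\min\{n,1/\epsilon\}/\epsilon^2\bigr)$$
a feasible set $S$ that satisfies $B'(S)\ge(1-\epsilon)\OPT$ with probability at least $3/4$. A deterministic algorithm achieves the same ratio in time $\Ot(m+\min\{n,1/\epsilon\}/\epsilon^3)$. The hidden factors are polylogarithmic in $m$, $1/\epsilon$, $W$ and $\sum_i d_i$.
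\end{theorem}

\begin{proof}
Let $\widehat L>0$ be the largest $\widehat B$-value of a single item. Run Algorithm~\ref{alg:main} for $V=2^k\widehat L$ with $0\le k\le\lceil\log_2m\rceil$. Take the output of largest $\widehat B$-value, and apply Lemma~\ref{lem:round} to it. The result is always feasible. By Lemma~\ref{lem:basic}(b), one of the estimates meets the condition of Lemma~\ref{lem:correct}. If that run succeeds, the result has gain at least
$$(1-62\gamma)(1-\gamma)\OPT\ge(1-\epsilon)\OPT.$$

For the running time, fix any estimate $V$ and an iteration $(i,\ell,y)$. The values in $\cL_{i-1}$ lie in $[0,V]$, and those in $\cK$ lie in $[0,y]$. Lemma~\ref{lem:trim} gives
$$|\cL'|=O\Bigl(\frac{\sqrt{\Lambda}\,V}{\gamma\sqrt{Vy}}\Bigr),\qquad
|\cK'|=O\Bigl(\frac{\sqrt{\Lambda}\,(y+\gamma V)}{\gamma\sqrt{Vy}}\Bigr).$$
Since $V/y\le N=\Ot(1/\epsilon)$, we get
$$|\cL'|\cdot|\cK'|=O\bigl(\Lambda(1/\gamma^2+N/\gamma)\bigr)=\Ot(1/\epsilon^2).$$
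There are $\Ot(1)$ iterations per stage. Hence every $\cL_i$ has $\Ot(1/\epsilon^2)$ records and is built, sorted and trimmed within that time. Together with Lemma~\ref{lem:stage}, a stage with $m'$ items takes time $\Ot(m'+1/\epsilon^2)$, or $\Ot(m'+1/\epsilon^3)$ deterministically. Summing over the $N$ stages and all estimates gives the stated bounds.
\end{proof}

As every output is feasible, taking the best of $r$ independent runs lowers the failure probability to $4^{-r}$.

\section{Conclusion}\label{sec:conclusion}

We have reduced the time for approximating the gain in PWT from $O(m^3/\epsilon)$ to $\Ot(m+1/\epsilon^3)$ with randomisation and to $\Ot(m+1/\epsilon^4)$ without it, for all non-decreasing convex travel times. For very small $\epsilon$, the simpler scheme of Theorem~\ref{thm:first} is faster. Its proof uses only that the contribution of an item is a non-increasing function of the current load, so it applies to any objective of the form~\eqref{eq:sum} with that property.

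Two gaps remain. The exponent of $1/\epsilon$ in Theorem~\ref{thm:main} is larger than the one known for knapsack, and its bound contains polylogarithmic factors in the capacity and the route length. Our results are worst-case bounds, and we have not evaluated the algorithms experimentally.

\begin{thebibliography}{99}

\bibitem{AV26}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
arXiv:2610.06783, 2026.

\bibitem{BMB13}
M.~R. Bonyadi, Z.~Michalewicz, and L.~Barone.
The travelling thief problem: The first step in the transition from theoretical problems to realistic problems.
In \emph{IEEE Congress on Evolutionary Computation}, pages 1037--1044, 2013.

\bibitem{Bri17}
K.~Bringmann.
A near-linear pseudopolynomial time algorithm for subset sum.
In \emph{SODA}, 2017.

\bibitem{Chan18}
T.~M. Chan.
Approximation schemes for 0-1 knapsack.
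In \emph{SOSA}, 2018.

\bibitem{CLMZ24}
L.~Chen, J.~Lian, Y.~Mao, and G.~Zhang.
A nearly quadratic-time FPTAS for knapsack.
In \emph{STOC}, 2024. arXiv:2308.07821.

\bibitem{CLMZ26}
L.~Chen, J.~Lian, Y.~Mao, and G.~Zhang.
From convolution to knapsack approximation.
arXiv:2611.22809, 2026.

\bibitem{EG08}
E.~Erel and J.~B. Ghosh.
FPTAS for half-products minimization with scheduling applications.
\emph{Discrete Applied Mathematics}, 156:3046--3056, 2008.

\bibitem{ELNNR26}
J.~Eube, K.~Luo, A.~Neumann, F.~Neumann, and H.~R\"oglin.
Effective traveling for metric instances of the traveling thief problem.
arXiv:2604.19271, 2026.

\bibitem{ELRS26}
J.~Eube, K.~Luo, H.~R\"oglin, and S.~Sturm.
Approximation algorithms for the traveling thief problem.
arXiv:2607.05164, 2026.

\bibitem{IK75}
O.~H. Ibarra and C.~E. Kim.
Fast approximation algorithms for the knapsack and sum of subset problems.
\emph{Journal of the ACM}, 22(4):463--468, 1975.

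\bibitem{Mao24}
X.~Mao.
$(1-\epsilon)$-approximation of knapsack in nearly quadratic time.
In \emph{STOC}, 2024. arXiv:2308.07004.

\bibitem{NPSSW}
F.~Neumann, S.~Polyakovskiy, M.~Skutella, L.~Stougie, and J.~Wu.
A fully polynomial time approximation scheme for packing while traveling.
arXiv:1702.05217, 2017. Proceedings version: doi:10.1007/978-3-030-19759-9\_5, 2019.

\bibitem{PNN26}
T.~Pathirage Don, A.~Neumann, and F.~Neumann.
Greedy approaches for packing while travelling with deterministic and stochastic constraints.
arXiv:2604.13469, 2026.

\bibitem{PN17}
S.~Polyakovskiy and F.~Neumann.
The packing while traveling problem.
\emph{European Journal of Operational Research}, 258(2):424--439, 2017.

\bibitem{Rote92}
G.~Rote.
The convergence rate of the sandwich algorithm for approximating convex functions.
\emph{Computing}, 48:337--361, 1992.

\end{thebibliography}
\end{document}
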